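# One silent accompanist gives every non-PPT Gaussian channel a voice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study superactivation with a fixed partner: a two-mode Gaussian channel $\mathcal M$ with positive partial transpose (PPT) and zero private capacity. For every bosonic Gaussian channel $\mathcal G$ on finitely many modes, we prove that $\mathcal G\otimes\mathcal M$ has positive quantum capacity if and only if $\mathcal G$ is not PPT. One use of each channel, on a finite-energy input of rank two, already gives positive coherent information. In particular, this single partner superactivates every one-mode Gaussian channel that has zero quantum capacity and is not entanglement breaking. Through the Gaussian limit on symmetric subspaces, it also gives positive capacity with the qubit depolarizing channel at every error probability $p<3/8$. The codes are built by truncating a non-normalizable two-mode squeezed state. We prove positivity only and do not estimate the rates.

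---

Deciding whether a noisy channel can carry any quantum information is a basic problem of quantum Shannon theory. The quantum capacity $Q$ is a regularized coherent information [1], and there are two traditional reasons for it to vanish. The channel may be antidegradable, so that the environment can reproduce the output. Or it may be PPT, so that it remains a channel when its output is transposed.

For one bosonic mode, the unassisted problem was solved recently: a Gaussian channel has positive capacity exactly when it is not antidegradable [2, 3]. This also bears on qubits. Ahmed *et al.* [4] showed that many copies of the depolarizing channel

$$\mathcal D_\eta(\rho)=\eta\rho+(1-\eta)\frac{\mathbb I}{2}\operatorname{Tr}\rho,\qquad p=\tfrac34(1-\eta),$$

act on the low excitations of the symmetric subspace as a thermal attenuator. They deduced positive capacity up to $p\approx0.2029$. This was later raised to $0.2197$, where the emergent attenuator becomes antidegradable [3]. However, that attenuator continues to transmit entanglement until $p=3/8$. We ask whether this remaining entanglement can be used for quantum communication without feedback.

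Smith and Yard showed that two channels of zero capacity can have positive capacity together [5]. Smith, Smolin and Yard found a Gaussian example of this superactivation, pairing a lossy channel with a two-mode PPT channel [6]. Lim *et al.* used such a partner to superactivate a range of thermal attenuators, and proved that entanglement-breaking channels cannot be activated at finite energy [7]. To our knowledge, the region between their examples and the entanglement-breaking boundary has remained open.

Several related results are known in finite dimensions. Very noisy erasure and depolarizing channels can be superactivated when the dimension is allowed to grow [8]. A fixed qutrit channel activates every channel of positive private capacity [9]. The private capacity itself can be superactivated [10]. Bound entanglement also helps distillation when two-way communication is available [11], and Gaussian capacities assisted by arbitrary PPT-preserving operations are known [12]. These last two settings allow resources that a forward channel does not supply.

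Here we close the Gaussian gap. For one fixed partner $\mathcal M$ of the type introduced in [6], and every Gaussian channel $\mathcal G$ on finitely many modes,

$$Q(\mathcal G\otimes\mathcal M)>0\iff \mathcal G\text{ is not PPT}.\tag{1}$$

We then transfer the result to the depolarizing channel and other non-Gaussian channels. The unassisted depolarizing threshold is not improved.

The proof borrows two ideas. Positive coherent information can be detected by comparing the supports of two outputs, which is the log-singularity method [13]. It can also be detected by comparing how well the receiver and the environment distinguish two codewords, as done in [3] with wavefunctions containing a growing Gaussian factor. The new ingredient is a sequence of codewords that the receiver sees, in the limit, as annihilated by a *creation* operator of the input.

*Preliminaries —* Logarithms are natural. We call the receiver Bob ($B$) and the environment Eve ($E$). The coherent information of an input $\varrho$ is $I_c(\varrho,\mathcal N)=-S(R|B)$, where $R$ purifies $\varrho$. It equals $S(B)-S(E)$ when these entropies are finite. We write $P$ for the private capacity, so that $Q\le P$.

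A *field operator* is a complex linear combination of annihilation and creation operators. We specify a Gaussian channel by writing its output modes as field operators in the input modes and in vacuum ancillas. The phase-insensitive channel $\mathcal G_{\tau,n}$ has input $a_3$, ancillas $e_2,f_2$, and output

$$b_3=\sqrt\tau\,a_3+\sqrt n\,e_2^\dagger+\sqrt{1+n-\tau}\,f_2 .\tag{2}$$

Here $\tau>0$ is the transmissivity or gain, and $n\ge\max\{0,\tau-1\}$ is the output photon number for vacuum input. This channel is antidegradable exactly when $n\ge\tau-\frac12$, and entanglement breaking exactly when $n\ge\tau$ [2, 14].

Fix any $r>0$ for the rest of the paper. The partner $\mathcal M$ has inputs $a_1,a_2$ and ancillas $e_1,f_1$. Put

$$H=a_1^\dagger+\cosh r\,f_1,\qquad U=a_2+e_1^\dagger-\sinh r\,f_1 .\tag{3}$$

Its output modes are

$$b_1=\frac{(H+U)^\dagger}{\sqrt{1-e^{-2r}}},\qquad b_2=\frac{H-U}{\sqrt{e^{2r}-1}} .\tag{4}$$

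Two-mode PPT channels of this type are due to [6], and we claim no novelty for the channel itself. Every property of it that we need is proved below.

*Main results —* Complete proofs are given in the Supplemental Material. We begin by checking that the partner is useless on its own.

**Lemma 1.** *Eve can produce the transpose of the output of $\mathcal M$. Hence $\mathcal M$ is PPT and $Q(\mathcal M)=P(\mathcal M)=0$.*

Now assume $n<\tau$, and let $V$ be the Stinespring isometry of $\mathcal G_{\tau,n}\otimes\mathcal M$. Set $g=\tau(1-e^{-2r})$ and $\lambda=\sqrt{1+g}$, and define

$$c=\frac{a_2+\sqrt g\,a_3}{\lambda},\quad w=\frac{a_3-\sqrt g\,a_2}{\lambda},\quad u=\frac{a_1^\dagger+\lambda c}{\sqrt g},\quad v=\frac{\lambda a_1+c^\dagger}{\sqrt g}.\tag{5}$$

Both $(a_1,c,w)$ and $(u,v,w)$ are canonical sets of input modes. The first codeword is the unnormalized vector

$$|\psi_J\rangle=\sum_{j=0}^J\lambda^j\,|j\rangle_u|j\rangle_v|0\rangle_w .\tag{6}$$

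Since $\lambda>1$, this sequence diverges. Its formal limit is annihilated by $a_1^\dagger$, which is impossible for a nonzero vector. Nevertheless, the output converges once Bob applies a suitable window. Let

$$Y=\frac{b_1^\dagger+b_3}{\sqrt\tau},\qquad W=e^{-\kappa Y^\dagger Y}.\tag{7}$$

The operator $Y$ is normal. Measuring it is a Bell measurement across the outputs of the two channels.

**Lemma 2.** *If $n<\tau$ and $\kappa$ is large enough, then $\Phi_J=W^{1/2}V\psi_J$ converges in norm to a nonzero Gaussian vector $\Phi$. Moreover, $W^{1/2}HV\psi_J\to0$.*

*Proof sketch.* The operator $V^\dagger WV$ is proportional to $x^{u^\dagger u}$ for some $x\in(0,1)$. One can arrange $\lambda^2x<1$ exactly when $n<\tau$. This is the only step that uses that assumption. ∎

The operator $h=H/\sinh r$ is the annihilation operator of one of Bob's modes. Let $\Pi_h$ project onto the vacuum of this mode. Lemma 2 says that, inside the window, the first codeword asymptotically leaves the mode empty. Let $\Pi_E$ project onto the support of Eve's marginal of $\Phi$.

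The second codeword is $\varphi_t=e^{itX}\psi_0$, where

$$X=\sinh r\,(a_1+a_1^\dagger)-\frac{\sqrt g\cosh r}{\lambda}\,(w+w^\dagger).\tag{8}$$

**Lemma 3.** *Under the assumptions of Lemma 2, the number $\gamma=\|\Pi_EV\varphi_t\|^2$ is positive and independent of $t$, whereas $\|\Pi_hV\varphi_t\|^2\to0$ as $t\to\infty$.*

*Proof sketch.* The generator $X$ displaces $h$. It commutes with every field operator of Eve that annihilates $\Phi$. ∎

Thus the displacement separates the codewords for Bob while preserving a fixed overlap for Eve. A strongly unbalanced mixture turns this into coherent information.

**Lemma 4.** *If $n<\tau$, there are finite $t,T,J$ such that the state*

$$\varrho\ \propto\ |\varphi_t\rangle\langle\varphi_t|+T\,|\psi_J\rangle\langle\psi_J|$$

*satisfies $I_c(\varrho,\mathcal G_{\tau,n}\otimes\mathcal M)>0$.*

*Proof sketch.* The coherent information is Eve's uncertainty about which codeword was sent, minus Bob's. Take $t$ and $T$ large and let $J\to\infty$. Up to a common normalization and bounded terms, Eve's uncertainty is at least $\frac23\gamma\ln T$. Bob's is at most $\frac12\gamma\ln T$. ∎

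**Theorem 5.** *For a Gaussian channel $\mathcal G$ with finitely many input and output modes, the following are equivalent.*

1. *$\mathcal G$ is not PPT.*
2. *$I_c(\varrho,\mathcal G\otimes\mathcal M)>0$ for some finite-energy state $\varrho$ of rank two.*
3. *$Q(\mathcal G\otimes\mathcal M)>0$.*

*Proof sketch.* Gaussian processing at the two ends turns every non-PPT Gaussian channel into some $\mathcal G_{\tau,n}$ with $n<\tau$, so Lemma 4 applies. Conversely, a product of PPT channels is PPT. ∎

Following the approach of [3, 4], we next pass to non-Gaussian channels by encoding Fock states into Dicke states. We write $\mathcal N^\dagger$ for the adjoint of a channel $\mathcal N$.

**Theorem 6.** *Let $\mathcal N$ be a channel between separable Hilbert spaces. Suppose that a bounded output operator $L$ and a unit input vector $\psi$ satisfy*

$$\langle\psi|\mathcal N^\dagger(L^\dagger L)|\psi\rangle<\|\mathcal N^\dagger(L^\dagger)\psi\|^2 .\tag{9}$$

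*Then $Q(\mathcal N\otimes\mathcal M)>0$.*

*Proof sketch.* Bob couples each output weakly, through $L$, to an empty mode, and combines these modes in an interferometer. On Dicke states, the resulting channel converges to some $\mathcal G_{\tau,n}$. Condition (9) gives $n<\tau$. ∎

*Superactivation up to the entanglement-breaking boundary —* A one-mode Gaussian channel is PPT exactly when it is entanglement breaking [14]. Theorem 5 therefore completes the classification of these channels:

- If the channel is not antidegradable, it has positive capacity alone [2, 3].
- If it is antidegradable but not entanglement breaking, $\mathcal M$ superactivates it.
- If it is entanglement breaking, no partner activates it at finite energy [7].

In the middle case both factors have zero private capacity, so $P$ is superactivated as well. Two modes are the minimum for a Gaussian partner in this case. Indeed, a one-mode partner of zero capacity is antidegradable, and products of antidegradable channels are antidegradable.

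For a thermal environment with mean photon number $\bar N$, the exact regions of positive capacity are as follows.

| Channel | Alone [2, 3] | With $\mathcal M$ |
|---|---|---|
| Attenuator with transmissivity $\tau$ | $\tau>\frac{2\bar N+1}{2\bar N+2}$ | $\tau>\frac{\bar N}{\bar N+1}$ |
| Amplifier with gain $\tau$ | $\bar N(\tau-1)<\frac12$ | $\bar N(\tau-1)<1$ |
| Additive noise of $n$ photons | $n<\frac12$ | $n<1$ |

For any number of modes, Theorem 5 shows that the PPT Gaussian channels are maximal among families of zero-capacity Gaussian channels closed under tensor products. The single channel $\mathcal M$ excludes every possible addition.

Finally, consider the depolarizing channel in dimension $d$, with $\mathbb I/d$ in place of $\mathbb I/2$. Taking $L=|0\rangle\langle1|$ and $\psi=|0\rangle$ turns (9) into $(1-\eta)/d<\eta^2$. For qubits this is $\eta>1/2$, exactly the range in which the emergent attenuator of [4] is not entanglement breaking. The qubit channel is antidegradable for $p\ge1/4$, so

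$$P(\mathcal D_\eta)=P(\mathcal M)=0<Q(\mathcal D_\eta\otimes\mathcal M)\qquad\text{for }\ \tfrac14\le p<\tfrac38 .$$

The same $L$ and $\psi$ work for every qubit erasure or amplitude-damping channel with loss probability below one.

*Data availability statement —* No numerical data are used.

*AI statement —* The proofs and text were produced by an AI system.

---

# Supplemental Material

## I. Background and notation

### A. Gaussian channels

Fixed displacements do not affect capacities, and we omit them. Completing the output modes of a Gaussian channel to a canonical set defines Eve's modes. This identifies the joint space of inputs and ancillas with $B\otimes E$, and then $V\psi=\psi\otimes|\mathrm{vac}\rangle$. Every field operator is a sum of one acting on $B$ and one acting on $E$. Field operators are understood as closures from Schwartz space.

We use three standard facts.

**(G1)** [14] In units where the vacuum covariance is $\mathbb I$, a Gaussian channel acts on covariance matrices as $\Gamma\mapsto K\Gamma K^T+N$, where $N+i\Omega-iK\Omega K^T\ge0$ and $\Omega$ denotes the symplectic form. It is PPT exactly when

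$$N+i\Omega+iK\Omega K^T\ge0.$$

PPT channels have zero quantum capacity.

**(G2)** [15] Up to local Gaussian unitaries, a pure Gaussian state on $B\otimes E$ is a product of local vacua and nontrivially squeezed two-mode vacua shared between $B$ and $E$.

**(G3)** [17] If the characteristic functions of a sequence of states converge pointwise to that of a state, then the sequence converges to that state in trace norm.

### B. Quantum capacity

Our reference system $R$ is always a qubit. For any separable $B$, the quantity $-S(R|B)=I(R;B)-S(R)$ is convex in the state and cannot increase under channels on $B$. It is also continuous in trace norm, uniformly in $B$ [16].

It follows that positive coherent information on a rank-two input implies $Q>0$, also in infinite dimensions. One restricts the input to its two-dimensional support, truncates the output, and applies [1].

For positive trace-class operators of finite entropy, put $S(\alpha)=-\operatorname{Tr}\alpha\ln\alpha$ and

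$$\Theta(\alpha,\beta)=S(\alpha)+S(\beta)-S(\alpha+\beta).$$

This is $\operatorname{Tr}(\alpha+\beta)$ times the conditional entropy of the label in the binary ensemble $(\alpha,\beta)$. Applying the same measurement to both arguments therefore cannot decrease it.

## II. The partner channel

Equation (3) gives

$$[H,H^\dagger]=[U,U^\dagger]=\sinh^2r,\qquad[H,U^\dagger]=-\sinh r\cosh r,\qquad[H,U]=0.\tag{S1}$$

Hence $b_1,b_2$ in (4) satisfy the canonical commutation relations, and $h=H/\sinh r$ is an annihilation operator on $B$.

**Proof of Lemma 1.** Give Eve two fresh vacuum modes $e_0,f_0$, and set

$$e'=-\frac{e_1}{\cosh r}+\tanh r\,e_0,\qquad f'=\frac{f_1}{\cosh r}+\tanh r\,f_0 .$$

These are independent vacuum modes. Define

$$H'=a_1^\dagger+f'+\sinh r\,e'^\dagger,\qquad U'=a_2-\cosh r\,e'^\dagger .$$

Both commute with $H$ and $U$. Moreover,

$$[H',H^\dagger]=-1+1=0,\qquad [H',U^\dagger]=-\tanh r+\tanh r=0,$$

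$$[U',H^\dagger]=0,\qquad[U',U^\dagger]=1-1=0 .$$

Thus $H'$ and $U'$ act on Eve's side. Their own commutators are the negatives of those in (S1), so

$$b_1'=\frac{H'+U'}{\sqrt{1-e^{-2r}}},\qquad b_2'=\frac{(H'-U')^\dagger}{\sqrt{e^{2r}-1}}$$

are canonical modes that she can extract.

Let $L=xH+yU$ and $L'=xH'+yU'$, with $x,y\in\mathbb C$. The Weyl operators $e^{L-L^\dagger}$ and $e^{L'-L'^\dagger}$ have the same input factor. Their ancilla factors have the same vacuum expectation, because

$$|x\cosh r-y\sinh r|^2+|y|^2=|x|^2+|x\sinh r-y\cosh r|^2 .$$

Now $L'$ is obtained from $L$ by replacing $b_1^\dagger,b_2$ with $b_1',b_2'^\dagger$. On Weyl operators, this exchange is transposition in the Fock basis. The channel to $(b_1',b_2')$ is therefore $\mathcal M$ followed by transposition, and in particular $\mathcal M$ is PPT.

On any number of uses, Eve can measure the transpose of Bob's decoding measurement and obtain the same statistics. Hence $P(\mathcal M)=0$. This last step is the transpose-antidegradability argument used in [10]. ∎

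## III. The two codewords

Throughout this section and the next, $n<\tau$. The space $B\otimes E$ has seven modes, of which Bob holds three.

### A. Convergence inside the window

**Proof of Lemma 2.** Substituting (2)–(5) into (7) gives

$$Y=u+\frac{1}{\sqrt g}\,e_1^\dagger+\sqrt{\frac n\tau}\,e_2^\dagger+(\text{a linear combination of }f_1,f_2).$$

Put $m=1/g+n/\tau$. The identity $[Y,Y^\dagger]=0$ implies $m\ge1$.

If mode $u$ is in the coherent state $|\alpha\rangle$, then $Y$ has a circular Gaussian distribution with mean $\alpha$ and $\mathbb E|Y-\alpha|^2=m$. The expectation of $W$ is then

$$\frac1{1+\kappa m}\exp\Big(-\frac{\kappa|\alpha|^2}{1+\kappa m}\Big).$$

The operator $V^\dagger WV$ acts only on $u$, and it is determined by these expectations. Hence

$$V^\dagger WV=\frac{x^{u^\dagger u}}{1+\kappa m},\qquad x=1-\frac{\kappa}{1+\kappa m}\in(0,1).\tag{S2}$$

As $\kappa\to\infty$ we have $x\to1-1/m$, and

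$$\lambda^2\Big(1-\frac1m\Big)<1\iff m<1+\frac1g\iff n<\tau .$$

Fix $\kappa$ with $\lambda^2x<1$. By (S2), the vectors $\lambda^jW^{1/2}V|j,j,0\rangle$ are orthogonal, and their squared norms are proportional to $(\lambda^2x)^j$. Thus $\Phi_J$ converges to some $\Phi\ne0$, with $\|\Phi_J\|\le\|\Phi\|$.

From (5),

$$\sqrt g\,a_1^\dagger=\lambda v^\dagger-u,\qquad\sqrt g\,c^\dagger=\lambda u^\dagger-v .$$

Applied to (6), the resulting sums telescope:

$$\sqrt g\,a_1^\dagger\psi_J=\lambda^{J+1}\sqrt{J+1}\,|J,J+1,0\rangle,\qquad\sqrt g\,c^\dagger\psi_J=\lambda^{J+1}\sqrt{J+1}\,|J+1,J,0\rangle .$$

By (S2), the images of both vectors under $W^{1/2}V$ tend to zero. Also, $w$ and the four ancilla annihilation operators annihilate $V\psi_J$. Therefore

$$W^{1/2}LV\psi_J\to0\qquad\text{for every }L\in\Lambda:=\operatorname{span}\{a_1^\dagger,c^\dagger,w,e_1,f_1,e_2,f_2\}.\tag{S3}$$

This includes $L=H$. The space $\Lambda$ has dimension seven, and its elements commute with one another.

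It remains to show that $\Phi$ is Gaussian. For a field operator $L$, define

$$L^\sharp=L-\frac\kappa2[Y^\dagger Y,L].$$

The correction is a linear combination of $Y$ and $Y^\dagger$, so it commutes with $Y^\dagger Y$. Hence $L^\sharp W^{1/2}=W^{1/2}L$ on Schwartz space. The linear map $L\mapsto L^\sharp$ is invertible, preserves commutators, and fixes Eve's field operators. By (S3) and closedness, every element of $\Lambda^\sharp$ annihilates $\Phi$.

A nonzero field operator $L$ with a nontrivial kernel must have $[L,L^\dagger]>0$. Indeed, if the commutator is negative, $L$ is a multiple of a creation operator. If it is zero, $L$ is multiplication by a nonzero linear function in some Schrödinger representation. In both cases $L$ is injective.

The form $[L,L^\dagger]$ is thus positive definite on $\Lambda^\sharp$. An orthonormal basis for it is a canonical set of seven annihilation operators, and $\Phi$ is a multiple of their vacuum. In particular, the field operators that annihilate $\Phi$ are exactly those in $\Lambda^\sharp$. ∎

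### B. The displacement

**Proof of Lemma 3.** By (G2), $\Pi_E$ projects onto the joint vacuum of certain modes $\epsilon_i$ of Eve. Each $\epsilon_i$ annihilates $\Phi$, so it lies in $\Lambda^\sharp$. Since $\epsilon_i^\sharp=\epsilon_i$ and the map $L\mapsto L^\sharp$ is injective, $\epsilon_i\in\Lambda$.

Using $a_2=(c-\sqrt g\,w)/\lambda$, we find

$$X-\big(\sinh r\,H^\dagger+\cosh r\,U^\dagger\big)=\sinh r\,a_1^\dagger-\frac{\cosh r}{\lambda}\big(\sqrt g\,w+c^\dagger\big)-\cosh r\,e_1\ \in\ \Lambda .$$

Thus $X$ is the sum of a field operator of Bob and an element of $\Lambda$. Both summands commute with every $\epsilon_i$.

Split $X=X_B+X_E$ into Hermitian parts acting on $B$ and on $E$. Then $X_E$ commutes with every $\epsilon_i$ and, being Hermitian, with every $\epsilon_i^\dagger$. So it acts only on Eve's other modes, and $e^{itX_E}$ commutes with $\Pi_E$. Since

$$V\varphi_t=\big(e^{itX_B}\otimes e^{itX_E}\big)V\psi_0,$$

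the number $\gamma$ does not depend on $t$.

To see that $\gamma>0$, note that $\Pi_E\Phi=\Phi$ and that $\Pi_E$ commutes with $W$. Therefore

$$\langle\Phi|W^{1/2}\Pi_EV\psi_0\rangle=\langle\Phi|\Phi_0\rangle=\|\Phi_0\|^2>0 .$$

Finally, $[X,h]=1$, so $e^{itX}$ displaces the mode $h$ by an amplitude of modulus $|t|$. Hence $\|\Pi_hV\varphi_t\|^2$ is the expectation of a fixed density operator in a coherent state of modulus $|t|$. These coherent states tend weakly to zero, so the expectation tends to zero. ∎

## IV. Positivity of the coherent information

**Proof of Lemma 4.** Fix $t$ with $\|\Pi_hV\varphi_t\|^2<\gamma/2$. Let $\rho_B,\rho_E$ be the marginals of $V\varphi_t$. Let $\sigma_B^J,\sigma_E^J$ be those of the unnormalized vector $V\psi_J$.

All four operators have finite energy and hence finite entropy. The two marginals of a vector have equal entropies, so

$$\big(1+T\|\psi_J\|^2\big)\,I_c(\varrho,\mathcal G_{\tau,n}\otimes\mathcal M)=\Theta(\rho_E,T\sigma_E^J)-\Theta(\rho_B,T\sigma_B^J).\tag{S4}$$

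We bound the two terms separately, for $T\ge1$.

*Eve's term.* We have

$$\Theta(\alpha,\beta)=\operatorname{Tr}\alpha\,[\ln(\alpha+\beta)-\ln\alpha]+\operatorname{Tr}\beta\,[\ln(\alpha+\beta)-\ln\beta].$$

Both summands are nonnegative by operator monotonicity. Keeping the first and using the resolvent formula for the logarithm gives

$$\Theta(\rho_E,T\sigma_E^J)\ge\int_0^\infty\operatorname{Tr}\rho_E\big[(\rho_E+y)^{-1}-(\rho_E+T\sigma_E^J+y)^{-1}\big]\,dy .$$

The integrand is nonnegative, so we may restrict to $1\le y\le T^{3/4}$.

Let $\beta_J=\operatorname{Tr}_B|\Phi_J\rangle\langle\Phi_J|$. Since $W\le\mathbb I$ acts on $B$, we have $\sigma_E^J\ge\beta_J$. On the chosen interval, the integrand is therefore at least

$$\frac1{1+y}-\frac{1-\gamma_{T,J}}{y},\qquad\text{where }\ \gamma_{T,J}=1-\operatorname{Tr}\rho_E\big(\mathbb I+T^{1/4}\beta_J\big)^{-1}.$$

Integration gives

$$\Theta(\rho_E,T\sigma_E^J)\ge\tfrac34\gamma_{T,J}\ln T-\ln2.$$

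As $J\to\infty$, the operator $\beta_J$ converges in trace norm to Eve's marginal of $\Phi$. Hence

$$\lim_{T\to\infty}\lim_{J\to\infty}\gamma_{T,J}=\operatorname{Tr}\rho_E\Pi_E=\gamma .$$

For all sufficiently large $T$, it follows that

$$\liminf_{J\to\infty}\Theta(\rho_E,T\sigma_E^J)\ge\tfrac23\gamma\ln T-\ln2 .\tag{S5}$$

*Bob's term.* Represent $B$ as $L^2(\mathbb R^3)$, with $\operatorname{Re}Y$ and $\operatorname{Im}Y$ as two of the coordinates. Field operators are then differential operators, so they preserve $C_c^\infty$.

For $\xi\in C_c^\infty$, the vector $W^{-1/2}\xi$ is square integrable. Taking partial inner products on $B$ and using Lemma 2 gives

$$\langle H^\dagger\xi|V\psi_J\rangle=\langle W^{-1/2}\xi|W^{1/2}HV\psi_J\rangle\to0\quad\text{in }E.\tag{S6}$$

The space $H^\dagger C_c^\infty$ is dense in the range of $\mathbb I-\Pi_h$, because $C_c^\infty$ is dense in Schwartz space and $H^\dagger$ is a multiple of $h^\dagger$. By the choice of $t$, it has a finite-dimensional subspace whose projector $F$ satisfies

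$$\operatorname{Tr}\rho_B(\mathbb I-F)<\gamma/2 .$$

By (S6), $\operatorname{Tr}\sigma_B^JF\to0$. Choose an integer $l_0$ such that this subspace is supported in $|Y|\le l_0$.

Let Bob perform the projective measurement with elements $F$ and

$$F_{l_0}=\mathbf 1_{\{|Y|\le l_0\}}-F,\qquad F_l=\mathbf 1_{\{l-1<|Y|\le l\}}\quad(l>l_0).$$

Put $p_l=\operatorname{Tr}\rho_BF_l$ and $q_l=\operatorname{Tr}\sigma_B^JF_l$. Then $\sum_lp_l<\gamma/2$. Since $F_l\le e^{\kappa l^2}W$, we also have

$$q_l\le e^{\kappa l^2}\|\Phi\|^2\qquad\text{for every }J.$$

For scalars $0<p\le1$ and $q\ge0$,

$$\Theta(p,Tq)\le p\ln\Big(1+\frac{Tq}{p}\Big)+p\le p\ln T+p\ln\frac{1+q}{p}+p .$$

We use the first bound for the outcome $F$, where the logarithmic term vanishes as $J\to\infty$. We use the second bound for all other outcomes. Data processing then gives

$$\limsup_{J\to\infty}\Theta(\rho_B,T\sigma_B^J)\le\tfrac12\gamma\ln T+C,\qquad C=1+\sum_{l\ge l_0}p_l\ln\frac{1+e^{\kappa l^2}\|\Phi\|^2}{p_l}.\tag{S7}$$

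The constant $C$ does not depend on $T$. It is finite because $\varphi_t$ is a Gaussian state, so $p_l$ has a Gaussian tail.

*Conclusion.* Choose $T$ large enough that (S5) holds and $\frac16\gamma\ln T>C+\ln2$. By (S5) and (S7), the right side of (S4) is positive for all sufficiently large $J$. ∎

## V. General Gaussian channels

**Proof of Theorem 5.** Statement 2 implies statement 3 by Sec. I B. Statement 3 implies statement 1 by Lemma 1 and (G1), since a product of PPT channels is PPT. It remains to derive statement 2 from statement 1.

Let $L$ be an output field operator, with coefficient vector $z$ in the output quadratures. Write $L=\tilde L+L_{\rm anc}$, where $\tilde L$ acts on the input and $L_{\rm anc}$ on the ancillas. Put $\nu=\|L_{\rm anc}|\mathrm{vac}\rangle\|^2$. Then

$$\nu=z^\dagger(N+i\Omega-iK\Omega K^T)z,\qquad\nu-[\tilde L,\tilde L^\dagger]=z^\dagger(N+i\Omega+iK\Omega K^T)z .$$

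If $\mathcal G$ is not PPT, (G1) provides an $L$ with $0\le\nu<[\tilde L,\tilde L^\dagger]$. After rescaling, $\tilde L=a$ is the annihilation operator of an input mode, and $\nu<1$. Complete $a$ to a canonical set and put the other input modes in the vacuum.

Choose $0<\tau<1$ with $\tau[L,L^\dagger]<1$. Using a fresh vacuum mode $f$, Bob extracts the mode

$$b=\sqrt\tau\,L+\sqrt{1-\tau[L,L^\dagger]}\,f .$$

The channel from $a$ to $b$ has transfer matrix $\sqrt\tau\,\mathbb I$, and it outputs $\tau\nu$ photons on vacuum input. Its noise matrix $N_1$ therefore satisfies

$$\tfrac12\operatorname{Tr}N_1=2\tau\nu+1-\tau .$$

Complete positivity gives $\det N_1\ge(1-\tau)^2>0$. So there is a symplectic matrix $S$ with $SN_1S^T=\sqrt{\det N_1}\,\mathbb I$. Applying $S^{-1}$ at the input and $S$ at the output yields $\mathcal G_{\tau,n}$, where

$$2n+1-\tau=\sqrt{\det N_1}\le\tfrac12\operatorname{Tr}N_1 .$$

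Thus $n\le\tau\nu<\tau$, and Lemma 4 applies. The input processing is a Gaussian isometry, so it preserves rank and finiteness of energy. Omitting Bob's processing cannot decrease the coherent information. This proves statement 2. ∎

## VI. Gaussian limit

Gaussian limits of qubit channels are developed in [3, 4]. We need only a weaker form, with a simpler decoder, and we prove it directly.

**Proof of Theorem 6.**

*Reduction to a qubit channel.* Let $\mu=\langle\psi|\mathcal N^\dagger(L)|\psi\rangle$. Replacing $L$ by $L-\mu\mathbb I$ lowers both sides of (9) by $|\mu|^2$, so we may assume $\mu=0$. After rescaling $L$, the vectors

$$|0\rangle=\psi,\qquad|1\rangle=\mathcal N^\dagger(L^\dagger)\psi$$

are orthonormal, and $\nu=\langle0|\mathcal N^\dagger(L^\dagger L)|0\rangle<1$. Restrict the input to their span.

For small $\varepsilon>0$, Bob applies the isometry

$$\sqrt{\mathbb I-\varepsilon^2L^\dagger L}\otimes|0\rangle+\varepsilon L\otimes|1\rangle$$

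and keeps only the new qubit. Let the sender apply $\operatorname{diag}(1,i^s)$ beforehand and Bob apply its inverse afterwards, and average over $s=0,1,2,3$. The resulting qubit channel $\mathcal K$ sends $|1\rangle\langle1|$ to a diagonal state and satisfies

$$\mathcal K(|0\rangle\langle0|)=\operatorname{diag}(1-n,n),\qquad\mathcal K(|1\rangle\langle0|)=\zeta\,|1\rangle\langle0|,$$

where $n=\varepsilon^2\nu$ and $\zeta=\varepsilon+O(\varepsilon^3)$. A fixed output phase makes $\zeta$ positive. Choose $\varepsilon$ small enough that $n<\tau:=\zeta^2$.

*The limit.* Encode the Fock state $|j\rangle$ into the Dicke state of $k$ qubits with $j$ excitations. After $\mathcal K^{\otimes k}$, Bob embeds each qubit into the lowest two levels of a bosonic mode. He keeps only the collective mode $b$, the sum of these $k$ modes divided by $\sqrt k$.

Put $|x\rangle_k=(|0\rangle+xk^{-1/2}|1\rangle)^{\otimes k}$. On the input operator $|x\rangle_k\,{}_k\langle y|$, the output expectation of $e^{\xi b^\dagger}e^{-\bar\xi b}$ factorizes as

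$$\Big(1+\frac{x\bar y+\zeta(\xi\bar y-\bar\xi x)-n|\xi|^2}{k}+O(k^{-2})\Big)^k .$$

As $k\to\infty$, this converges locally uniformly to

$$\exp\big(x\bar y+\sqrt\tau\,(\xi\bar y-\bar\xi x)-n|\xi|^2\big).$$

This is the corresponding expectation for $\mathcal G_{\tau,n}$, with the unnormalized coherent vectors $\sum_jx^j|j\rangle/\sqrt{j!}$ in place of $|x\rangle_k$.

The Taylor coefficients in $x$ and $\bar y$ therefore converge. The coefficient of $x^j$ in $|x\rangle_k$ is the $j$th Dicke state times $k^{-j/2}\binom kj^{1/2}$, and this factor tends to $1/\sqrt{j!}$. Hence the output characteristic function converges for every input with finite Fock support. By (G3) and polarization, the output for each $|j\rangle\langle l|$ converges in trace norm to $\mathcal G_{\tau,n}(|j\rangle\langle l|)$.

*Transfer of the code.* Take the state of Lemma 4 with a qubit purification. Project its mode $a_3$ onto finitely many Fock levels and renormalize. By continuity, the coherent information stays positive if the cutoff is large enough.

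With this cutoff fixed, the convergence just proved, continuity and data processing give positive coherent information for $\mathcal K^{\otimes k}\otimes\mathcal M$ when $k$ is large. By convexity, it is also positive for some fixed choice of the $k$ phases. The encoding is then an isometry, and Bob's processing can be omitted. Thus $\mathcal N^{\otimes k}\otimes\mathcal M$ has positive coherent information on a rank-two input, and $Q(\mathcal N\otimes\mathcal M)>0$. ∎
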